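# ERGODIC CONTROL OF DEGENERATE DIFFUSIONS: THE SOLUTION SET OF THE HJB EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider ergodic control of a diffusion on $\mathbb R^d$ with controlled, Lipschitz, possibly degenerate coefficients. The flow contracts in $p$-th mean for some $p\in(0,1]$, uniformly in the control, and the cost is Dini continuous for the metric $|x-y|^p$. The uniqueness theorem of Basak, Borkar and Ghosh for the HJB equation fails under its own hypotheses, and we replace it by a sharp one. The normalized viscosity solutions of subcritical growth form a set homeomorphic to a cube. Its dimension is at most $N-1$, where $N\le\infty$ is the largest number of viable sets at positive distance from one another. If the control has a bounded effect on the coefficients, $N-1$ is the supremum of this dimension over all costs, so uniqueness holds for every cost exactly when $N=1$. This boundedness condition cannot be omitted. Without it, and for any $N$, almost every perturbation of the cost in a suitable family gives uniqueness.

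## 1. INTRODUCTION

Consider the controlled diffusion

$$dX(t)=b(X(t),u(t))\,dt+\sigma(X(t),u(t))\,dW(t),\qquad X(0)=X_0, \tag{1.1}$$

in $\mathbb R^d$. The control $u(\cdot)$ takes values in a compact metric space $V$, and $\sigma$ may degenerate in any way. The ergodic control problem asks for the least value of

$$\limsup_{T\to\infty}\frac1T\,E\int_0^T c(X(t),u(t))\,dt .$$

Its Hamilton-Jacobi-Bellman (HJB) equation, for a function $\phi$ and a scalar $\rho$, is

$$\min_{v\in V}\,[L^v\phi(x)+c(x,v)]=\rho,\qquad L^v\phi=\tfrac12\operatorname{tr}\big(\sigma\sigma'(\cdot,v)D^2\phi\big)+b(\cdot,v)\cdot D\phi. \tag{1.2}$$

Basak, Borkar and Ghosh [6] treated Lipschitz data with uncontrolled $\sigma$, under a Liapunov condition that makes the flow contract in the mean. They obtained an optimal relaxed control, a Lipschitz viscosity solution, and uniqueness of $\rho$. Their Theorem 4.4 also asserts that $\phi$ is unique among Lipschitz functions vanishing at $0$. This last assertion is false. Take

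$$d=1,\quad V=[-1,1],\quad b(x,v)=v-x,\quad \sigma=0,\quad c(x,v)=|v-x|.$$

All their hypotheses hold. Yet every smooth $\phi$ with $|\phi'|\le1$ and $\phi'(x)=\operatorname{sign}x$ for $|x|\ge1$ solves (1.2) with $\rho=0$. In their proof, the hitting time bound (4.15a) is obtained for one control and then used for others.

We determine what holds instead. We allow controlled $\sigma$, contraction in an arbitrarily small moment, and Dini continuous costs: see (A1)–(A3) below. Solutions are only required to be continuous, with growth below a critical exponent. Let $N$ be the largest number of closed sets, at positive distance from one another, in each of which the controller can hold the state. It depends on $b$ and $\sigma$ only. Under (A1)–(A3) we prove the following.

* The solutions with $\phi(0)=0$ form a set homeomorphic to a cube of dimension $n(c)-1$. Here $n(c)$ is the number of static classes, and $n(c)\le N$ (Theorem 4.1).
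* If also the oscillation of $b$ and $\sigma$ in $v$ is bounded, then $\sup_c n(c)=N$. Uniqueness then holds for every cost if and only if $N=1$ (Corollary 4.1). The extra hypothesis cannot be dropped (Theorem 5.2).
* For any $N$, a suitable arbitrarily small random perturbation of $c$ gives uniqueness almost surely (Theorem 4.3).

We also obtain one precise control that is optimal for all initial laws with a finite $p$-th moment.

Cosso, Fuhrman and Pham [8] proved existence of $\phi$ and uniqueness of $\rho$ for controlled $\sigma$ under mean square dissipativity, a special case of (A3). For nondegenerate diffusions, uniqueness of $\phi$ is treated in [4]. For degenerate viscous Hamilton-Jacobi equations on the torus, solutions are determined by their integrals against Mather measures [16], [7], and an Aubry set is studied in [11]. The closest precedents for Theorem 4.1 are [2] and [1]. Akian and Gaubert [2] identify the solution set with a convex set when the state space is finite. Akian, David and Gaubert [1] do so for a class of degenerate diffusions on the torus in which finitely many points play the role of the Aubry set. Criteria in terms of disjoint controlled invariant sets ("dominions") are known for finite games [3] and for the ergodicity of deterministic differential games [12]. As far as we know, the formula $\sup_c n(c)=N$ for diffusions and the resulting uniqueness criterion are new. We borrow the vanishing discount argument from [6], the averaging of a dense sequence of subsolutions from Fathi and Siconolfi [10], and the genericity argument and the term "static class" from Mañé [15].

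Section 2 contains the assumptions and basic estimates, and Section 3 the existence results. The main theorems are in Section 4. Section 5 computes $N$ for several classes of systems.

## 2. NOTATION AND PRELIMINARIES

An admissible control is a $V$-valued progressively measurable process on any filtered probability space carrying a $d$-dimensional $\mathcal F_t$-Wiener process $W$. The initial state is $\mathcal F_0$-measurable. We write $X(x,t)$ for the solution of (1.1) starting at $x$. When $X(x,t)$ and $X(y,t)$ occur together, they use the same $u(\cdot)$ and $W$. The letter $C$ denotes varying constants, and $d_K$ is the distance to a set $K$. Fix $p\in(0,1]$.

**(A1)** The maps $b:\mathbb R^d\times V\to\mathbb R^d$ and $\sigma:\mathbb R^d\times V\to\mathbb R^{d\times d}$ are continuous, and Lipschitz in $x$ uniformly in $v$.

**(A2)** The cost $c$ is continuous and $|c(x,v)-c(y,v)|\le\omega(|x-y|^p)$. Here $\omega$ is concave and nondecreasing, $\omega(0)=0$, and $\int_0^1\omega(s)s^{-1}ds<\infty$.

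For $q>0$ put
$$\Lambda_q(t)=\sup_{u(\cdot)}\ \sup_{x\ne y}\ \frac{E|X(x,t)-X(y,t)|^q}{|x-y|^q}.$$

**(A3)** $\Lambda_p(T)<1$ for some $T>0$.

These assumptions are in force throughout. A *cost* means any function satisfying (A2). Bounded Lipschitz functions of $x$ are costs for every $p$.

**Lemma 2.1.** The set of $q$ for which $\Lambda_q(T)<1$ for some $T$ is an interval $(0,q^*)$, with $p<q^*\le\infty$. For each $q<q^*$ there are $C_q,\gamma_q>0$ such that, for all controls and all $t\ge0$,

$$E|X(x,t)-X(y,t)|^q\le C_qe^{-\gamma_qt}|x-y|^q,\qquad E|X(x,t)|^q\le C_q(1+|x|^q). \tag{2.1}$$

*Proof.* By (A1), each $\Lambda_q$ is bounded on bounded intervals. Suppose $\Lambda_q(T)<1$. By Jensen's inequality the same holds for smaller exponents. It also holds for slightly larger ones, since Hölder's inequality gives $\Lambda_{q+\varepsilon}\le\Lambda_q^{1-\varepsilon}\Lambda_{q+1}^{\varepsilon}$.

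Conditioning on $\mathcal F_s$ gives $\Lambda_q(s+t)\le\Lambda_q(s)\Lambda_q(t)$, and hence the first estimate. Comparing $X(x,T)$ with $X(0,T)$ gives
$$E|X(x,T)|^q\le(1+\varepsilon)\Lambda_q(T)|x|^q+C(\varepsilon).$$
Choose $\varepsilon$ with $(1+\varepsilon)\Lambda_q(T)<1$ and iterate to get the second estimate. ∎

**Remark 2.1.** Write $z=x-y$, $\Delta b=b(x,v)-b(y,v)$ and $\Delta\sigma=\sigma(x,v)-\sigma(y,v)$. Suppose that for some positive definite $Q$ and some $\alpha>0$,

$$2z'Q\Delta b+\operatorname{tr}(\Delta\sigma'Q\Delta\sigma)-(2-q)\frac{|\Delta\sigma'Qz|^2}{z'Qz}\le-\alpha|z|^2\qquad(x\neq y,\ v\in V). \tag{2.2}$$

Itô's formula for $(z'Qz)^{q/2}$ then gives $q<q^*$. The hypothesis of [6] is (2.2) with $q=1$, and that of [8] is (2.2) with $q=2$, $Q=I$. Small moments were used for uncontrolled diffusions in [5].

**Example.** Let $dX=(aX+u)\,dt+sX\,dW$ in $\mathbb R$, with $s\ne0$, $V\subset\mathbb R$ compact and $a<s^2/2$. Then $\Lambda_q(t)=\exp\{qt(a+(q-1)s^2/2)\}$, so $q^*=1-2a/s^2$. For $a\ge0$ the hypotheses of [6] and [8] fail, while (A3) holds for small $p$.

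The class of functions of *subcritical growth* is
$$H=\{g\in C(\mathbb R^d):\ |g(x)|\le C(1+|x|^q)\text{ for some }C\text{ and some }q<q^*\}.$$
Under the hypotheses of [6] it contains all Lipschitz functions.

**Lemma 2.2.** Let $g\in H$ and $x,y\in\mathbb R^d$.

(i) As $t$ and $u(\cdot)$ vary, the laws of $X(x,t)$ are tight and the variables $g(X(x,t))$ are uniformly integrable.

(ii) $\sup_uE|g(X(x,t))-g(X(y,t))|\to0$ as $t\to\infty$.

(iii) If continuous functions $g_n$ converge to $g$ locally uniformly, with a common bound $C(1+|x|^q)$, $q<q^*$, then $\sup_{t,u}E|g_n-g|(X(x,t))\to0$.

*Proof.* For (i), use (2.1) with an exponent between the growth exponent of $g$ and $q^*$. The same bound makes the contribution from outside a large ball uniformly small in (ii) and (iii). On the ball, (ii) follows from (2.1) and uniform continuity, and (iii) from uniform convergence. ∎

For continuous $g$ of polynomial growth, define

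$$S_tg(x)=\inf_uE\Big[\int_0^tc(X(x,s),u(s))\,ds+g(X(x,t))\Big],\qquad P_tg(x)=\inf_uEg(X(x,t)).$$

The operator $S_t$ is monotone and concave, and commutes with adding constants. We use the following standard facts of finite horizon control; see [9, Chapters 2, 3] and [17, Chapters 3, 4].

**Theorem 2.1.** (i) The function $h(t,x)=S_tg(x)$ is continuous, with polynomial growth in $x$ locally uniformly in $t$. It is unchanged if only controls adapted to a given Wiener process are allowed. Moreover $S_{t+s}=S_tS_s$, and for every admissible control and $s\le t$,
$$E\Big[\int_s^tc(X(r),u(r))\,dr+g(X(t))\,\Big|\,\mathcal F_s\Big]\ge S_{t-s}g(X(s)).$$

(ii) The function $h$ is a viscosity solution of $\partial_th=\min_v[L^vh+c]$ with $h(0,\cdot)=g$. Comparison holds for this equation between continuous subsolutions and supersolutions of polynomial growth.

A continuous $\phi$ is a viscosity subsolution of (1.2) if $\min_v[L^v\psi+c]\ge\rho$ at every local maximum of $\phi-\psi$, for all $\psi\in C^2$. Supersolutions satisfy the reverse inequality at local minima, and solutions satisfy both. By Theorem 2.1(ii), for $\phi\in H$,

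$$\phi\text{ is a subsolution}\ \Rightarrow\ S_t\phi\ge\phi+\rho t\ \ \forall t,\qquad \phi\text{ is a solution}\ \Leftrightarrow\ S_t\phi=\phi+\rho t\ \ \forall t. \tag{2.3}$$

Put
$$\hat\omega(r)=\int_0^\infty\omega(C_pe^{-\gamma_pt}r^p)\,dt=\frac1{\gamma_p}\int_0^{C_pr^p}\frac{\omega(s)}s\,ds .$$
Then $\hat\omega(0+)=0$ and $\hat\omega(r)\le C(1+r^p)$, and $\hat\omega(r)$ is a concave function of $r^p$. We say that $g$ *has modulus* $\hat\omega$ if $|g(x)-g(y)|\le\hat\omega(|x-y|)$ for all $x,y$. Such functions belong to $H$. For $p=1$ and linear $\omega$ they are Lipschitz. By (2.1) and Jensen's inequality,

$$E\int_0^\infty|c(X(x,t),u(t))-c(X(y,t),u(t))|\,dt\le\hat\omega(|x-y|). \tag{2.4}$$

With Lemma 2.2(ii) this yields

$$\limsup_{t\to\infty}|S_tg(x)-S_tg(y)|\le\hat\omega(|x-y|),\qquad g\in H. \tag{2.5}$$

**Definition 2.1.** A nonempty closed set $K\subset\mathbb R^d$ is *viable* if
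$$\inf_u\ \sup_{t\le T}\ E[1\wedge d_K(X(x,t))]=0\qquad\text{for all }x\in K,\ T>0 .$$
A family of sets is *separated* if any two of its members are at positive distance. We denote by $N\in\{1,2,\dots,\infty\}$ the supremum of the sizes of finite separated families of viable sets.

When $\sigma$ is uncontrolled, the trajectory of a relaxed control is a limit in law of trajectories of admissible controls (the chattering lemma, [4, Chapter 2]). In that case $K$ is viable as soon as, from each of its points, some relaxed control keeps the state in $K$.

## 3. EXISTENCE RESULTS

**Theorem 3.1.** Under (A1)–(A3), there is exactly one scalar $\rho^*=\rho^*(c)$ for which (1.2) has a viscosity solution in $H$. Every such solution has modulus $\hat\omega$. For $g\in H$ and fixed $x$, the quantity $S_tg(x)-\rho^*t$ is bounded in $t$.

*Proof.* For $\lambda>0$ let $\phi_\lambda(x)=\inf_uE\int_0^\infty e^{-\lambda t}c(X(x,t),u(t))\,dt$. By (2.1), $\lambda\phi_\lambda(0)$ is bounded, and by (2.4), $\phi_\lambda$ has modulus $\hat\omega$. By dynamic programming [14], $\phi_\lambda$ is a viscosity solution of $\min_v[L^v\phi_\lambda+c]=\lambda\phi_\lambda$. Along some sequence $\lambda\to0$, we have $\lambda\phi_\lambda(0)\to\rho^*$ and $\phi_\lambda-\phi_\lambda(0)\to\phi$ locally uniformly. By stability, $(\phi,\rho^*)$ solves (1.2).

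For $g\in H$, (2.3) and (2.1) give, with some $q<q^*$,

$$|S_tg(x)-\phi(x)-\rho^*t|\le\sup_uE|g-\phi|(X(x,t))\le C(1+|x|^q). \tag{3.1}$$

This proves the last assertion. If $g$ solves (1.2) with a constant $\rho$, then (2.3) and (3.1) force $\rho=\rho^*$, and (2.5) gives the modulus. ∎

We shall measure the excess cost of a control by
$$J_t(x,u;g)=E\Big[\int_0^t\big(c(X(x,s),u(s))-\rho^*\big)ds+g(X(x,t))\Big]-g(x).$$
If $S_tg\ge g+\rho^*t$ for all $t$, then $J_t(x,u;g)$ is nonnegative and nondecreasing in $t$, by Theorem 2.1(i).

**Theorem 3.2.** Assume (A1)–(A3). There is a constant $C$ such that, whenever $E|X_0|^p<\infty$, every admissible control satisfies
$$E\int_0^Tc(X(t),u(t))\,dt\ge\rho^*T-C(1+E|X_0|^p),\qquad T\ge0 .$$
There is a $V$-valued control $u^*$, adapted to $W$ and not depending on $X_0$, for which the left side is at most $\rho^*T+C(1+E|X_0|^p)$ for all $T$. Thus $u^*$ is optimal for all these initial laws.

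*Proof.* Let $\phi$ be a solution. By Theorem 2.1(i), the cost up to time $T$ is at least $\rho^*T+E\phi(X_0)-E\phi(X(T))$. The lower bound follows from (2.1).

By (2.1) and (2.4), $J_1(x,u;\phi)$ is uniformly continuous in $x$, uniformly in $u$. Its infimum over $u$ is $0$. So for each $k\ge1$ there is a countable Borel partition of $\mathbb R^d$ and, for each cell, a $W$-adapted control with $J_1\le2^{-k}$ on that cell.

Start from $0$. On $[k-1,k)$ use the control of the cell containing $X(0,k-1)$, driven by the increments of $W$ after time $k-1$. This defines $u^*$. We have $J_T(0,u^*;\phi)\le1$ for integer $T$, and hence for all $T$ by monotonicity. This gives the upper bound for $X_0=0$, and (2.4) transfers it to any $X_0$. ∎

**Remark 3.1.** The growth restriction is sharp. In the example of Section 2 take $V=\{0\}$ and $c=0$. The solutions in $H$ are the constants, by Theorem 3.1 with $\omega=0$. But $|x|^{q^*}$ is also a viscosity solution.

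The Dini condition is sharp too. For $b=-x$, $\sigma=0$ and $c=\omega(|x|)$, a solution in $H$ must have $\rho=0$ and $\phi(x)-\phi(e^{-t}x)=\int_0^t\omega(e^{-s}|x|)\,ds$. This forces $\int_0^1\omega(s)s^{-1}ds<\infty$.

## 4. HAMILTON-JACOBI-BELLMAN EQUATION

Let $\mathcal E(c)$ be the set of viscosity solutions $\phi\in H$ of (1.2) with $\phi(0)=0$. We give it the topology of locally uniform convergence. While $c$ is fixed, we subtract $\rho^*$ from it and so assume $\rho^*=0$.

**Lemma 4.1.** If $g\in H$ and $S_tg\ge g$ for all $t$, then $S_tg$ increases to a solution $S_\infty g\in H$ of (1.2).

*Proof.* We have $S_{t+s}g=S_tS_sg\ge S_tg$, and the limit is finite by (3.1). By (2.5) it has modulus $\hat\omega$, so the convergence is locally uniform by Dini's theorem. By (3.1) and Lemma 2.2(iii), we may let $s\to\infty$ in $S_{t+s}g=S_tS_sg$. Now use (2.3). ∎

Define
$$\mathcal S=\{g:\ g\text{ has modulus }\hat\omega\text{ and }S_tg\ge g\text{ for all }t\}.$$
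This set contains all solutions in $H$. It is convex, and closed under adding constants and taking the maximum of two functions. By Ascoli's theorem and Lemma 2.2(iii), $\mathcal S_0=\{g\in\mathcal S:g(0)=0\}$ and $\mathcal E(c)$ are compact.

Choose a dense sequence $(g_k)_{k\ge1}$ in $\mathcal S_0$ and put $\bar g=\sum_k2^{-k}g_k\in\mathcal S_0$. The *Aubry set* is the closed set
$$\mathcal A=\{x:\ S_\infty g(x)=g(x)\text{ for all }g\in\mathcal S\}.$$
By concavity, $S_t\bar g-\bar g\ge\sum_k2^{-k}(S_tg_k-g_k)$, and every term is nonnegative. Density and Lemma 2.2(iii) therefore give

$$\mathcal A=\{x:\ S_t\bar g(x)=\bar g(x)\text{ for all }t\}. \tag{4.1}$$

**Lemma 4.2.** The set $\mathcal A$ is nonempty. If $\phi\in H$ is a solution and $g\in\mathcal S$, then $\inf_{\mathbb R^d}(\phi-g)=\inf_{\mathcal A}(\phi-g)$.

*Proof.* We first show that any $w\in H$ with $P_tw\le w$ for all $t$ attains its infimum. The number $\ell=\liminf_{t\to\infty}P_tw(0)$ is finite. By Lemma 2.2(ii), $P_tw(x)-P_tw(0)\to0$, so $w\ge\ell$ everywhere. Choose times $t_n$ and controls with $Ew(X(0,t_n))\to\ell$. By Lemma 2.2(i), the laws of $X(0,t_n)$ have a limit point $\nu$ with $\int w\,d\nu=\ell$. Hence $w=\ell$ on the support of $\nu$.

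Now let $0<\theta\le1$, $g_\theta=(1-\theta)g+\theta\bar g$ and $w=\phi-g_\theta$. From the definitions, $S_t\phi\ge S_tg_\theta+P_tw$. By concavity of $S_t$,
$$P_tw\le\phi-S_tg_\theta\le w-\theta(S_t\bar g-\bar g)\le w .$$
So $w$ has a minimum point $x_\theta$. There $P_tw(x_\theta)\ge w(x_\theta)$, and (4.1) gives $x_\theta\in\mathcal A$.

Taking $\theta=1$ shows that $\ell_1=\min(\phi-\bar g)$ is finite. For every $x$ and $\theta<1$,
$$\phi(x)-g_\theta(x)\ge w(x_\theta)\ge(1-\theta)\inf_{\mathcal A}(\phi-g)+\theta\ell_1 .$$
Let $\theta\to0$. ∎

Write $x\sim y$ if $(g-g')(x)=(g-g')(y)$ for all $g,g'\in\mathcal S$. The equivalence class $[x]$ of $x$ is closed. Taking $g'=S_\infty g$ shows that $[x]\subset\mathcal A$ when $x\in\mathcal A$. We call the classes contained in $\mathcal A$ *static classes*, and denote their number by $n(c)\in\{1,2,\dots,\infty\}$.

**Lemma 4.3.** The static classes form a separated family of viable sets. More precisely, for each $x\in\mathcal A$ there are controls $u_n$, with trajectories $X_n$ starting at $x$, such that

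$$\sup_{t\le n}J_t(x,u_n;g)\to0\quad\text{for every }g\in\mathcal S,\qquad\sup_{t\le n}E[1\wedge d_{[x]}(X_n(t))]\to0 . \tag{4.2}$$

*Proof.* Given two distinct classes, some difference $g-g'$ takes distinct constant values on them. This difference is uniformly continuous, so the classes are at positive distance.

Let $x\in\mathcal A$. By (4.1), choose $u_n$ with $J_n(x,u_n;\bar g)\le1/n$. For $t\le n$,
$$\sum_k2^{-k}J_t(x,u_n;g_k)=J_t(x,u_n;\bar g)\le 1/n,$$
and all terms are nonnegative. The first limit in (4.2) follows for each $g_k$. By Lemma 2.2(iii) it extends to all $g\in\mathcal S$.

Take any times $t_n\le n$, and let $\nu$ be a limit point of the laws of $X_n(t_n)$. In $J_{t_n}(x,u_n;g)-J_{t_n}(x,u_n;g')$ the running cost cancels. By uniform integrability,

$$\int(g-g')\,d\nu=(g-g')(x)\qquad\text{for all }g,g'\in\mathcal S. \tag{4.3}$$

Add a constant to $g'$ so that $g'(x)=g(x)$. Applying (4.3) to the pairs $(g\vee g',g)$ and $(g\vee g',g')$ gives $\int|g-g'|\,d\nu=0$. So $g=g'$ on the support of $\nu$. Since $g,g'$ were arbitrary, this support lies in $[x]$. The laws are tight and the $t_n$ were arbitrary, so the second limit in (4.2) follows. It holds at every point of a static class, which is therefore viable. ∎

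**Theorem 4.1.** Under (A1)–(A3), the set $\mathcal E(c)$ is homeomorphic to $[0,1]^{n(c)-1}$, understood as a point if $n(c)=1$ and as the Hilbert cube if $n(c)=\infty$. Moreover $n(c)\le N$. In particular, if $N=1$, then for every cost (1.2) has exactly one solution $(\phi,\rho)\in H\times\mathbb R$ with $\phi(0)=0$.

*Proof.* Lemma 4.3 gives $n(c)\le N$. Fix $x_1\in\mathcal A$ and put $r(g)=(g-g(x_1))|_{\mathcal A}$. This map is linear, and continuous for locally uniform convergence. So $\mathcal K=r(\mathcal S_0)$ is compact and convex. Since $S_\infty g=g$ on $\mathcal A$, we have $r(\mathcal E(c))=\mathcal K$. By Lemma 4.2, two solutions whose difference is constant on $\mathcal A$ differ by that constant everywhere. Thus $r$ is a homeomorphism of the compact set $\mathcal E(c)$ onto $\mathcal K$.

The difference of two elements of $\mathcal K$ is constant on each static class and vanishes on $[x_1]$. Hence $\dim\mathcal K\le n(c)-1$.

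For the reverse inequality, take $x_1,\dots,x_k$ in distinct static classes, and let
$$D=\{(g(x_1),\dots,g(x_k)):g\in\mathcal S\}\subset\mathbb R^k .$$
This convex set is closed under coordinatewise maximum. Let $a$ be a relative interior point, and let $F$ be the linear span of $D-a$. For $e,e'\in F$ and small $s>0$, the points $a+se$ and $a+se'$ lie in $D$. So does their maximum $a+s(e\vee e')$. Thus $F$ is closed under maxima and minima, and it contains the constant vectors.

For $i\ne j$, since $x_i\not\sim x_j$, some $e^{ij}\in F$ has $i$-th coordinate $1$ and $j$-th coordinate $0$. Then $\min_{j\ne i}(e^{ij})^+$ is the $i$-th unit vector. So $F=\mathbb R^k$ and $\dim\mathcal K\ge k-1$.

A compact convex set of finite dimension is homeomorphic to the cube of that dimension. In the infinite-dimensional case, weighted evaluations at a dense sequence of points of $\mathcal A$ embed $\mathcal K$ affinely in $\ell^2$. By Keller's theorem [13], every infinite-dimensional compact convex subset of $\ell^2$ is homeomorphic to the Hilbert cube. ∎

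We turn to the converse. The effect of the control is measured by the Lipschitz function
$$m(x)=\max_{v,v'\in V}\big(|b(x,v)-b(x,v')|+|\sigma(x,v)-\sigma(x,v')|\big).$$

**Theorem 4.2.** Assume (A1) and (A3). Let $K_1,\dots,K_n$ be separated viable sets, with $m$ bounded on $K_1\cup\dots\cup K_{n-1}$. Then $n(c)\ge n$ for some cost $c\in C_b^\infty(\mathbb R^d)$ that does not depend on the control.

*Proof.* Write $d_i=d_{K_i}$, and choose $\delta>0$ so that the sets are at distance at least $5\delta$ from one another. By mollification choose $c\in C_b^\infty$ with $0\le c\le1$, such that $c=0$ on $\bigcup K_i$ and $c=1$ where $\min_id_i\ge\delta$. Let $\eta$ be smooth and nonincreasing, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$. For $a\in[0,1]^{n-1}$ put
$$g_a=\varepsilon\sum_{i<n}a_i\,\eta\circ d_i .$$
We claim that for small $\varepsilon>0$, every $g_a$ is a viscosity subsolution of (1.2) with $\rho=0$.

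Let $g_a-\psi$ have a local maximum at $x$, and fix $v\in V$. If $g_a$ is constant near $x$, then $L^v\psi(x)\ge0$, which suffices. Otherwise $\delta\le d_i(x)\le2\delta$ for some $i<n$. Then $c(x)=1$, and $g_a=\varepsilon a_i\eta\circ d_i$ near $x$. Adding a constant to $\psi$ and changing it away from $x$, we may assume that $\psi$ is constant outside a compact set and that $\psi\ge\varepsilon a_i\eta\circ d_i$, with equality at $x$.

Let $y\in K_i$ be a point nearest to $x$. Let $Y$ start at $y$ under any control $u$, and let $X$ start at $x$ under the constant control $v$, with the same Wiener process. The drift and diffusion coefficients of $Z=X-Y$ are bounded by $C|Z|+m(X)$. The function $z\mapsto\eta(|z|)$ is smooth with compact support, so Itô's formula gives
$$E\eta(|Z(t)|)\ge\eta(d_i(x))-C\int_0^tE(1+m(X(s)))^2ds ,$$
with $C$ independent of $x$, $v$ and $u$. Since $d_i(X)\le|Z|+d_i(Y)$, we also have
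$$\eta(d_i(X(t)))\ge\eta(|Z(t)|)-C\,[1\wedge d_i(Y(t))].$$
The law of $X$ does not depend on $u$. By viability, the expectation of the last term can be made arbitrarily small. Hence
$$E\psi(X(t))-\psi(x)\ge-\varepsilon C\int_0^tE(1+m(X(s)))^2ds .$$
Dividing by $t$ and letting $t\to0$ gives $L^v\psi(x)\ge-\varepsilon C(1+m(x))^2$. As $m$ is bounded on $\{d_i\le2\delta\}$, one small $\varepsilon$ makes this at least $-1=-c(x)$ in all cases. The claim follows, and (2.3) gives $S_tg_a\ge g_a$.

Now let $x\in K_j$. The functions $c$ and $g_a-g_a(x)$ are at most $C(1\wedge d_j)$, so viability gives $S_tg_a(x)\le g_a(x)$. Thus $S_tg_a=g_a$ on $\bigcup K_j$, and $\rho^*=0$ by Theorem 3.1.

By Lemma 4.1, $S_\infty g_a$ is a solution. It equals $\varepsilon a_j$ on $K_j$ for $j<n$, and $0$ on $K_n$. Also, $S_\infty$ does not increase uniform distances. Hence $a\mapsto S_\infty g_a-S_\infty g_a(0)$ is a continuous injection of $[0,1]^{n-1}$ into $\mathcal E(c)$. Theorem 4.1 and invariance of domain give $n(c)\ge n$. ∎

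**Corollary 4.1.** Assume (A1), (A3), and that $m$ is bounded. Then
$$\sup_c\ \dim\mathcal E(c)=N-1,$$
and the following are equivalent.

(i) For every cost, (1.2) has a unique viscosity solution in $H$ with $\phi(0)=0$.

(ii) This holds for every cost in $C_b^\infty(\mathbb R^d)$.

(iii) Any two viable sets are at distance zero.

*Proof.* Combine Theorems 4.1 and 4.2. ∎

Next we show that non-uniqueness is exceptional. Fix $f_k\in C_c^\infty(\mathbb R^d)$, $k\ge1$, whose integrals separate probability measures, with $\sum_k\|f_k\|_{C^1}<\infty$. By scaling, this sum can be made as small as we wish.

**Theorem 4.3.** Assume (A1)–(A3), and let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$. Then $\mathcal E(c+\sum_k\xi_kf_k)$ is almost surely a single point.

*Proof.* By Theorem 3.1, $\rho^*(c)=\lim_{t\to\infty}t^{-1}S_t0(0)$. So $\rho^*$ is concave in the cost, and $1$-Lipschitz for the uniform distance.

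Let $\tilde c$ be any cost, let $x$ be in its Aubry set, and take $u_n,X_n$ from Lemma 4.3. The measures $\mu_n=n^{-1}\int_0^n\operatorname{Law}(X_n(t))\,dt$ have a limit point $\mu_x$, which is supported in $[x]$. For bounded Lipschitz $f$, Theorem 3.2 and (4.2) give
$$n\rho^*(\tilde c+f)-C\le E\int_0^n\big(\tilde c(X_n,u_n)+f(X_n)\big)dt\le n\rho^*(\tilde c)+C+n\int f\,d\mu_n .$$
Hence $\rho^*(\tilde c+f)\le\rho^*(\tilde c)+\int f\,d\mu_x$.

If $n(\tilde c)\ge2$, we obtain two such measures with disjoint supports, and some $f_k$ has different integrals against them. The concave function $s\mapsto\rho^*(\tilde c+sf_k)$ then has two supergradients at $0$, so it is not differentiable there.

Take $\tilde c=c+\sum_j\xi_jf_j$. With $k$ and the other coordinates fixed, this nondifferentiability occurs for at most countably many values of $\xi_k$. By Fubini's theorem it has probability zero. A union over $k$ gives $n(\tilde c)=1$ almost surely. ∎

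## 5. EXAMPLES

**Lemma 5.1.** Let $K$ be viable, let $z\notin K$, and let $x\in K$ be a point nearest to $z$. Then for some $v\in V$,
$$\sigma(x,v)'(z-x)=0,\qquad2b(x,v)\cdot(z-x)\le\operatorname{tr}\sigma\sigma'(x,v).$$

*Proof.* Put $h(y)=|x-z|^2-|y-z|^2$, so that $h\le0$ on $K$ and $h(x)=0$. For $M>0$ let $\psi=\zeta\,(h+Mh^2)$. Here $\zeta\ge0$ is smooth, equals $1$ near $x$, and has compact support in $\{|h|<1/M\}$. Then $\psi\le C(1\wedge d_K)$, so $P_t\psi(x)\le0$. Itô's formula gives $P_t\psi(x)\ge t\min_vL^v\psi(x)-o(t)$. Hence for some $v$,
$$2b(x,v)\cdot(z-x)-\operatorname{tr}\sigma\sigma'(x,v)+4M|\sigma(x,v)'(z-x)|^2\le0 .$$
Let $M\to\infty$ and use compactness of $V$. ∎

**Theorem 5.1.** Assume (A1) and (A3).

(i) If $\sigma(x,v)'x\ne0$ for all $x\ne0$ and all $v$, then uniqueness holds for every cost. This covers the example in [6, Section 2].

(ii) If $\sigma=0$, uniqueness holds for every cost if and only if the fields $b(\cdot,v)$, $v\in V$, have a common zero.

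(iii) Let $d=1$, let $\sigma$ be uncontrolled, and put
$$Z=\{x:\ \sigma(x)=0,\ \min_vb(x,v)\le0\le\max_vb(x,v)\}.$$
Then $\sup_cn(c)=N=\max(1,\#Z)$.

(iv) Let $b(x,v)=Bx+f(v)$, where the eigenvalues of $B$ have negative real parts, and let $\sigma$ be constant. Put $\mathcal R=\sum_{k\ge0}\operatorname{range}(B^k\sigma)$. If $f(v)-f(v')\in\mathcal R$ for all $v,v'$, uniqueness holds for every cost. Otherwise $\sup_cn(c)=\infty$.

*Proof.* (i) Lemma 5.1 with $z=0$ shows that every viable set contains $0$. So $N=1$.

(ii) By (A3), the time $T$ map of $b(\cdot,v)$ is a contraction. Its fixed point $e_v$ is the unique zero of $b(\cdot,v)$, and $\{e_v\}$ is viable. If two of these points differ, Theorem 4.2 gives non-uniqueness. If all equal $e$, then $X(x,t)\to e$ uniformly in the control. Every viable set then contains $e$, and $N=1$.

(iii) Each point of $Z$ is a rest point for some constant relaxed control, hence a viable singleton. By Theorem 4.2, $\sup_cn(c)\ge\#Z$. It remains to show that if $K,K'$ are separated viable sets, then both meet $Z$.

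Choose $x\in K$ and $y\in K'$ with no point of $K\cup K'$ between them, say $x<y$. By Lemma 5.1, $\sigma(x)=\sigma(y)=0$, and $b(x,v_1)\le0\le b(y,v_2)$ for some $v_1,v_2$. No single $v$ can satisfy $b(x,v)\le0\le b(y,v)$. Indeed, the comparison theorem for scalar equations would then give $X(x,t)\le x<y\le X(y,t)$ under the constant control $v$, contradicting (A3). Thus $b(x,v_2)>0>b(y,v_1)$, and $x,y\in Z$.

(iv) Let $K$ be viable, $x\in K$ and $r\in\mathcal R$. For $0<t\le1$ we have $|X(x,t)-x-G_t|\le Ct$ under every control, where $G_t=\int_0^te^{B(t-s)}\sigma\,dW(s)$ is Gaussian with support $\mathcal R$. The event $|G_t-r|<t$ has a positive probability that does not depend on the control. By viability, some control makes the event $d_K(X(x,t))>t$ less probable than this. Hence $d_K(x+r)\le(C+2)t$, and letting $t\to0$ gives $K+\mathcal R=K$.

Suppose all differences $f(v)-f(v')$ lie in $\mathcal R$, and fix $v_0\in V$. Modulo $\mathcal R$, the state is deterministic, does not depend on the control, and tends to $-B^{-1}f(v_0)$. Every viable set therefore contains this point, and $N=1$.

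If instead $f(v)-f(v')\notin\mathcal R$, the parallel affine spaces
$$-B^{-1}\big(\lambda f(v)+(1-\lambda)f(v')\big)+\mathcal R,\qquad0\le\lambda\le1,$$
are distinct. Each is invariant under a constant relaxed control. So $N=\infty$, and Corollary 4.1 applies. ∎

Finally we show that Corollary 4.1 needs its hypothesis on $m$. Write $x=(s,y)\in\mathbb R\times\mathbb R^2$. Let $V$ consist of the three vertices of an equilateral triangle inscribed in the unit circle. This triangle contains the disc of radius $1/2$. With $\kappa(y)=\frac12\min\{1,(|y|-1)^+\}$, consider

$$ds=-s\,dt+dW_1,\qquad dy=\big(-y+(1+|s|)u\big)dt+\kappa(y)\,d(W_2,W_3)'. \tag{5.1}$$

Condition (2.2) holds with $q=1$, $Q=I$ and $\alpha=1/2$. So this system satisfies the hypotheses of [6], and we take $p=1$.

**Theorem 5.2.** For the system (5.1), $N=\infty$, but $n(c)=1$ for every cost.

*Proof.* Each line $\mathbb R\times\{y\}$ with $|y|\le1/2$ is viable, by the relaxed control with mean $y/(1+|s|)$. So $N=\infty$.

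Let $K$ be viable. By Lemma 5.1, the gradient of $d_K$ has zero $s$-component almost everywhere. Hence $K$ is invariant under translation in $s$. The same lemma shows that $K$ has no boundary point in the connected region $\{|y|>1\}$, where $\sigma$ is invertible. So $K$ either contains this region or misses it.

Suppose a cost, normalized by $\rho^*=0$, has two static classes $K\ne K'$. One of them, say $K$, lies in $\{|y|\le1\}$. Choose lines $\mathbb R\times\{y_0\}\subset K$ and $\mathbb R\times\{z\}\subset K'$. Choose $g,g'\in\mathcal S$ whose difference takes different values on $K$ and $K'$.

The cost has at most linear growth, and every function on $V$ is the restriction of an affine function. So along some sequence $R\to\infty$,
$$c((R,0),v)/R\to\beta_0+\beta\cdot v\quad(v\in V),\qquad g(R+r,y)-g(R,y_0)\to G(r,y),$$
the second convergence being locally uniform. We may assume the analogous convergence for $g'$.

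Fix $t>0$, start at $(R+r,y)$, and run any control for time $t/R$. Put $e=R\int_0^{t/R}u(\tau)\,d\tau$. By (5.1), the final state is $(R+r-t,\ y+e)$, up to an error tending to $0$ in $L^2$. By (A2), the expected running cost is $\beta_0t+\beta\cdot Ee+o(1)$. Both estimates are uniform in the control.

Set $\tilde G(r,y)=G(r,y)-\beta_0r+\beta\cdot y$. Deterministic controls realize every $e$ with $|e|\le t/2$. Since $J\ge0$, we obtain

$$\tilde G(r-t,y+e)\ge\tilde G(r,y)\qquad\text{for }|e|\le t/2. \tag{5.2}$$

Now take $t=2(1+|z|)$. For each large $R$, (4.2) provides a control from $(R,y_0)$ such that, at time $2t/R$, both the excess cost for $g$ and $E[1\wedge d_K(X)]$ are at most $1/R$. Passing to the limit along a subsequence gives a probability measure $\nu$ on $\{|y|\le1\}$ with
$$\int\tilde G(-2t,y)\,\nu(dy)=\tilde G(0,y_0).$$
But (5.2) gives $\tilde G(0,y_0)\le\tilde G(-t,z)\le\tilde G(-2t,y)$ for all $|y|\le1$. Hence $\tilde G(-t,z)=\tilde G(0,y_0)$, that is,
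$$g(R-t,z)-g(R,y_0)\to-\beta_0t+\beta\cdot(y_0-z).$$
The same limit holds for $g'$. So $g-g'$ takes the same value on $K$ and $K'$, a contradiction. ∎

## REFERENCES

[1] M. Akian, B. David and S. Gaubert, Un théorème de représentation des solutions de viscosité d'une équation d'Hamilton-Jacobi-Bellman ergodique dégénérée sur le tore, *C. R. Math. Acad. Sci. Paris* **346** (2008); see also M. Akian's contribution to arXiv:0710.0377.

[2] M. Akian and S. Gaubert, Spectral theorem for convex monotone homogeneous maps, and ergodic control, *Nonlinear Analysis* **52** (2003), 637-679.

[3] M. Akian, S. Gaubert and A. Hochart, A game theory approach to the existence and uniqueness of nonlinear Perron-Frobenius eigenvectors, arXiv:1812.09871.

[4] A. Arapostathis, V.S. Borkar and M.K. Ghosh, *Ergodic Control of Diffusion Processes*, Cambridge University Press, 2012.

[5] G.K. Basak and R.N. Bhattacharya, Stability in distribution for a class of singular diffusions, *Annals of Probability* **20** (1992), 312-321.

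[6] G.K. Basak, V.S. Borkar and M.K. Ghosh, Ergodic control of degenerate diffusions, *Stochastic Analysis and Applications* **15** (1997), 1-17.

[7] Q. Chen and Z.-X. Zhu, A new selection problem for degenerate viscous Hamilton-Jacobi equations, arXiv:2605.12996.

[8] A. Cosso, M. Fuhrman and H. Pham, Long time asymptotics for fully nonlinear Bellman equations: a backward SDE approach, *Stochastic Process. Appl.* **126** (2016), 1932-1973.

[9] G. Fabbri, F. Gozzi and A. Święch, *Stochastic Optimal Control in Infinite Dimension*, Springer, 2017.

[10] A. Fathi and A. Siconolfi, Existence of $C^1$ critical subsolutions of the Hamilton-Jacobi equation, *Invent. Math.* **155** (2004), 363-388.

[11] D.A. Gomes, H. Mitake and H.V. Tran, The large time profile for Hamilton-Jacobi-Bellman equations, arXiv:2006.04785.

[12] A. Hochart, Unique ergodicity of deterministic zero-sum differential games, arXiv:1908.03643.

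[13] O.-H. Keller, Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum, *Math. Ann.* **105** (1931), 748-758.

[14] P.L. Lions, Optimal control of diffusion processes and Hamilton-Jacobi-Bellman equations, Part II, *Comm. Partial Differential Equations* **8** (1983), 1229-1276.

[15] R. Mañé, Generic properties and problems of minimizing measures of Lagrangian systems, *Nonlinearity* **9** (1996), 273-310; Lagrangian flows: the dynamics of globally minimizing orbits, *Bol. Soc. Brasil. Mat.* **28** (1997), 141-153.

[16] H. Mitake and H.V. Tran, On uniqueness sets of additive eigenvalue problems and applications, *Proc. Amer. Math. Soc.* **146** (2018), 4813-4822.

[17] H. Pham, *Continuous-time Stochastic Control and Optimization with Financial Applications*, Springer, 2009.
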